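# How Subjective Must Monoculture Be? A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of algorithmic monoculture depend on the analyst's null model and on the population of models examined. We determine how much of this dependence is unavoidable for bounded outputs, such as correctness indicators or text embeddings.

We require two things of a measure of excess covariance, each up to vanishing error. It must discard what any $K$-dimensional null explains. It must keep what is private to conditionally independent model lineages that each hold at most $1/F$ of the population. For a fixed integer $\kappa\ge2$, the smallest possible worst-case change in such a measure under a $\kappa$-fold enlargement of the population is
$$(1+o(1))\,\frac{\log\kappa}{4\log(F/K)}\qquad\text{as }F/K\to\infty,$$
in a weighted trace distance. A single measure attains this bound, handles all such nulls at once, and tolerates adversarially chosen added models. For scalar outputs and $K=o(\log F)$, a closed-form function of the covariance matrix also attains it. Up to vanishing error, this formula is the only covariance-based measure that meets linear versions of the two requirements and is optimally stable in both models and questions.

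## 1 Introduction

Language models from different developers often make the same mistakes [1, 2]. This matters wherever one model is expected to compensate for another, as in ensembles, automated oversight, and markets where many firms screen the same applicants [3].

Some shared mistakes are to be expected, since some questions are hard. Jo, Garg and Raghavan [4] showed that the amount of agreement judged excessive depends on two decisions:

1. which null model describes the expected agreement;
2. which models and questions are used to fit it.

In their experiments, adding question difficulty to the null removes much of the measured monoculture. A family of models that looks uncorrelated on its own looks correlated once other models are added. Their theory shows that a rich enough null absorbs everything, that the fit can change with the population, and that heterogeneity makes a given fit locally well conditioned. They recommend comparing several reasonable nulls, and they leave open how to treat free-form text.

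These results concern the practice of choosing one null and fitting it. They do not tell us whether the instability belongs to that practice or to every way of measuring monoculture.

**Subjectivity as a quantity to minimize.** We allow any map from the joint law of the outputs to a matrix of reported covariances. We constrain it in two situations. Agreement explained by $K$ latent features of the question should not be reported. Agreement confined to small, conditionally independent lineages of models should be. Subject to these constraints, we ask how little the report can depend on the population.

**Our contributions.** Section 2 states the problem and shows that fitting one null of fixed dimension is unstable by a constant amount. Section 3 constructs a measure that meets both constraints for all $K$-dimensional nulls simultaneously, including nulls for embeddings. Section 4 proves our main result: this measure has the least possible dependence on the population, with the sharp leading constant. Section 5 gives a closed form for scalar outputs and proves that it is essentially unique. Section 6 discusses practice and limitations. Related work is in Appendix A, and all proofs are in Appendix B.

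## 2 Two Requirements and a Challenge

### 2.1 Preliminaries

Outputs lie in a closed ball $\mathbb B\subset\mathbb R^D$ of diameter one. For correctness or scores, $\mathbb B=[0,1]$. For text, $\mathbb B$ contains rescaled embeddings. No constant below depends on $D$, and logarithms are natural.

A *population* $(Y,w)$ consists of a finite set $J$ of models, positive weights $w_j$ summing to one, and the vector $Y\in\mathbb B^J$ of outputs on a random question. An observed answer matrix is the case of an empirical law. Write $W=\operatorname{diag}(w)$. Covariance matrices are indexed by models:
$$\operatorname{Cov}(X)_{j\ell}=\mathbb E\langle X_j-\mathbb EX_j,\;X_\ell-\mathbb EX_\ell\rangle .$$
For a random variable $U$ defined jointly with $Y$, put
$$\Gamma=\operatorname{Cov}(Y),\qquad \Omega(U)=\operatorname{Cov}\big(Y-\mathbb E[Y\mid U]\big).$$
Thus $0\preceq\Omega(U)\preceq\Gamma$ and $\Gamma_{jj}\le1/4$.

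**Comparing reports.** Let $\operatorname{tr}_wA=\sum_jw_jA_{jj}$. For symmetric matrices, write
$$A\preceq_\varepsilon B\quad\text{if}\quad A\preceq B+\Delta\ \text{ for some }\Delta\succeq0\text{ with }\operatorname{tr}_w\Delta\le\varepsilon .$$
Equivalently, the positive part of $W^{1/2}(A-B)W^{1/2}$ has trace at most $\varepsilon$. These errors add under composition, average under integration, and pass to limits. Let $d_w(A,B)$ be the least $\varepsilon$ for which both $A\preceq_\varepsilon B$ and $B\preceq_\varepsilon A$. Any two matrices between $0$ and $\Gamma$ are within distance $1/4$.

This distance controls individual pairs. If $d_w(A,B)\le\varepsilon$, then $\pm(A-B)\preceq S$ for some $S$ with $\operatorname{tr}_wS\le2\varepsilon$. By Markov's inequality, after removing models of total weight at most $\sqrt{2\varepsilon}$, every entry of $A-B$ is at most $\sqrt{2\varepsilon}$ in absolute value.

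**Definition 1 (Null of dimension $K$).** A *null of dimension $K$* is a random prediction $p\in\mathbb B^J$, defined jointly with $Y$, with the following property. For each $\eta\in(0,1]$, its possible values lie within distance $\eta$ of a set of at most $(4/\eta)^{4K}$ points of $\mathbb B^J$, in the norm $\|x\|_w^2=\sum_jw_j\|x_j\|^2$.

This includes every $K$-dimensional item response theory (IRT) null
$$p_j=\sigma_j(a^\top\theta_j+d),\qquad\theta_j\in\mathbb R^K,$$
with arbitrary nondecreasing links $\sigma_j$ and an arbitrary law for the question parameters $(a,d)$; see Lemma 10. The parameters may be fitted to the same answers, by any method. The definition also includes models with $2^K$ latent classes. For embeddings, it includes $p_j=f_j(U)$ with $U\in[0,1]^K$ and each $f_j$ 1-Lipschitz for the supremum norm.

A *measure* $M$ assigns a symmetric $J\times J$ matrix to the weights and the law of $Y$, without regard to the names of the models. The statistic of [4], before normalization to a correlation, is $\operatorname{Cov}(Y-p)$ for a fitted IRT null.

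Fix positive integers $K<F$ and put $L=\log(F/K)$. We assume $L\ge1$.

**Definition 2 (Accuracy).** A measure is *$\varepsilon$-accurate* if both conditions below hold on every population.

- **Soundness.** $M\preceq_\varepsilon\operatorname{Cov}(Y-p)$ for every null $p$ of dimension $K$.
- **Completeness.** $\Omega(U)\preceq_\varepsilon M$ whenever $J$ splits into *lineages*, each of weight at most $1/F$, whose output vectors are conditionally independent given $U$.

Dependence within a lineage is unrestricted. The measure is told neither the null, nor $U$, nor the lineages. If both conditions apply with $p=\mathbb E[Y\mid U]$, an accurate measure recovers the residual covariance $\Omega(U)$ to within $\varepsilon$.

**Definition 3 (Subjectivity).** A *$\kappa$-fold enlargement* of $(Y,w)$ is a population $(Y',w')$ on $J'\supseteq J$ with $Y'_J=Y$ and $w'_j\ge w_j/\kappa$ for $j\in J$. The *subjectivity* of $M$ is
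$$S_M(\kappa)=\sup\ d_w\big(M(Y,w),\ M(Y',w')|_J\big),$$
where the supremum runs over all populations and their $\kappa$-fold enlargements.

With equal weights, this adds up to $(\kappa-1)|J|$ arbitrary models and asks how the report on the original models changes. It also covers duplication and reweighting, and, read backwards, deletion.

### 2.2 A single fitted null is unstable

**Proposition 1.** *Let outputs be scalar. Suppose $M$ always reports $\operatorname{Cov}(Y-p)$ for some null $p$ of dimension $K$. Suppose also that $d_w(M,0)\le\varepsilon$ whenever $K$-dimensional probit IRT nulls reproduce $Y$ to arbitrary precision. Then for every integer $\kappa\ge2$,*
$$S_M(\kappa)\ \ge\ \frac14-\varepsilon-\frac{15+4\log\kappa}{\sqrt\kappa}.$$

Thus enlargement by a large constant factor can move the report across almost its whole range, whatever link or estimator is used.

## 3 One Measure for All Nulls

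We replace the fitted null by a ladder of noisy views of the answers. For $s\in[0,\infty)^J$, let
$$Z^s_j=\sqrt{s_j}\,Y_j+G_j,\qquad C(s)=\Omega(Z^s),$$
where the $G_j$ are independent standard Gaussian vectors. The view $Z^{tw}$ reveals at most $t/8$ nats about $Y$. As $t$ grows, it resolves variation shared by smaller groups of models. This ladder is Eldan's stochastic localization [5], in the form given by El Alaoui and Montanari [6].

**Definition 4 (Log-averaged residual).**
$$M^\star(Y,w)=\frac1L\int_K^F C(tw)\,\frac{dt}{t}.$$

**Theorem 2.** *The measure $M^\star$ is $(23/L)$-accurate.*

Soundness therefore carries out the robustness check of [4] against infinitely many nulls at once. Up to the stated error, every $K$-dimensional null leaves a residual covariance at least as large as $M^\star$.

The Gaussian noise is useful in the proofs, but it has little effect on the answer. One obtains nearly the same matrix from best-fitting nulls, ordered by the information they use.

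**Proposition 3.** *For each $t\in[K,F]$, let $V_t$ minimize $\operatorname{tr}_w\Omega(V)$, to within $1/L$, among variables with mutual information $I(V;Y)\le t$. For any such choice with $t\mapsto\Omega(V_t)$ measurable,*
$$d_w\Big(M^\star,\ \frac1L\int_K^F\Omega(V_t)\,\frac{dt}t\Big)\le\frac{3+\log L}{L}.$$

## 4 The Unavoidable Dependence on Population

### 4.1 Changing the models

**Theorem 4 (Stability).** *Let $(Y',w')$ be any $\kappa$-fold enlargement of $(Y,w)$, with $\kappa\ge1$. Put $M=M^\star(Y,w)$ and $M'=M^\star(Y',w')|_J$. Then*
$$\text{(i)}\quad M'\preceq M+\frac{\log\kappa}{L}\,\Gamma,\qquad\qquad\text{(ii)}\quad M\preceq_\delta M'\ \text{ with }\ \delta=\frac{1-1/\kappa}{4L}.$$
*Consequently $S_{M^\star}(\kappa)\le\log\kappa/(4L)$.*

The data need not satisfy any null, and the added models may be designed with full knowledge of the original answers. By (i), creating a constant amount of apparent monoculture requires enlarging the population by a power of $F/K$. By (ii), no number of added models can hide more than $1/(4L)$ in weighted trace.

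For a reweighting with $w/\kappa\le w'\le\kappa w$, part (i) applies in both directions. It then bounds every entry:
$$|M'_{j\ell}-M_{j\ell}|\le\frac{\log\kappa}{L}\sqrt{\Gamma_{jj}\Gamma_{\ell\ell}}.$$

For the lower bound, let $P_N$ be the equally weighted population of $N$ lineages, each consisting of $s\ge F$ copies of an independent fair bit.

**Theorem 5 (Lower bound).** *Every $\varepsilon$-accurate measure satisfies, for every integer $\kappa\ge2$,*
$$S_M(\kappa)\ \ge\ \frac{1/4-2\varepsilon}{\lceil L/\log\kappa\rceil}.$$
*This holds even for binary outputs with soundness required only for probit IRT nulls.*

*If also $S_M(\kappa)\le\log\kappa/(4L)$ for all integers $\kappa\ge2$, then for each multiple $N\le F$ of $K$, the covariance that $M$ reports for two members of one lineage of $P_N$ is*
$$\frac{\log(N/K)}{4L}+O(\varepsilon+1/L).$$

**Corollary 6 (The logarithmic law).** *Let $L\to\infty$ and $23/L\le\varepsilon=o(1)$. For integers $\kappa\ge2$ with $\log\kappa=o(L)$,*
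$$\inf_{M\ \varepsilon\text{-accurate}}S_M(\kappa)=(1+o(1))\,\frac{\log\kappa}{4\log(F/K)}.$$

The two choices studied in [4] thus enter through one ratio: the diversity $F$ at which lineages must be detected, divided by the null complexity $K$. Theorem 5 also makes precise their observation that monoculture can conceal itself. Every optimal measure discounts a lineage's agreement according to the logarithm of its share of the population.

### 4.2 Changing the questions

Models may really behave differently on different subjects, so a report should be allowed to change with the questions. We can still ask that the report on a pooled benchmark be close to the average of the reports on its parts.

**Proposition 7.** *Pool $\kappa$ benchmarks in any proportions. Let $M$ be the value of $M^\star$ on the pool, and let $\bar M$ be the corresponding weighted average of its values on the parts. Then*
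$$\bar M\preceq M,\qquad\operatorname{tr}_w(M-\bar M)\le\frac{1+\log\big(1+8K^{-1}\log\kappa\big)}{4L}.$$
*For $\kappa=2^N$, with $N\le F$ a multiple of $K$, no measure covered by the second part of Theorem 5 improves this bound on $d_w(M,\bar M)$ by more than $O(\varepsilon+1/L)$.*

## 5 A Closed Form and Its Uniqueness

In this section outputs are scalar. Let $\rho=W^{1/2}\Gamma W^{1/2}$. Applying Definition 4 to a Gaussian vector with covariance $\Gamma$ gives
$$M^\circ=W^{-1/2}\,\rho\,\psi(\rho)\,W^{-1/2},\qquad\psi(\lambda)=\frac1L\log\frac{\lambda+1/K}{\lambda+1/F}.\tag{1}$$
Computing it takes one eigendecomposition.

**Theorem 8.** *The measure $M^\circ$ is $(29K/L)$-accurate and satisfies both bounds of Theorem 4. Hence it attains the optimal subjectivity, with vanishing error, when $K=o(\log F)$. If $\widehat\Gamma$ is the empirical covariance of $m$ models on $n$ independent questions, then*
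$$\mathbb E\,d_w\big(M^\circ(\widehat\Gamma),M^\circ(\Gamma)\big)\le\sqrt{m/n}.$$

Could another formula be equally stable and reach different conclusions? Call $M$ a *pairwise measure* if it is a function of $(\Gamma,w)$, defined for all $\Gamma\succeq0$ with $\operatorname{tr}_w\Gamma\le1$. This is the natural domain for real-valued scores. Consider four conditions on that domain.

- **(a) Linear soundness.** If $0\preceq\Omega\preceq\Gamma$ and $\operatorname{rank}(\Gamma-\Omega)\le K$, then $M\preceq_\varepsilon\Omega$.
- **(b) Linear completeness.** If $0\preceq\Omega\preceq\Gamma$ and $\|W^{1/2}\Omega W^{1/2}\|_{\rm op}\le1/F$, then $\Omega\preceq_\varepsilon M$.
- **(c) Stability in models.** Under a $\kappa$-fold enlargement, $M'|_J\preceq_\varepsilon M+\frac{\log\kappa}L\Gamma$.
- **(d) Stability in questions.** If $\Gamma=\sum_b\pi_b\Gamma_b$ is a convex combination and $\bar M=\sum_b\pi_bM(\Gamma_b)$, then $\bar M\preceq_\varepsilon M(\Gamma)$ and
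$$\operatorname{tr}_w\big(M(\Gamma)-\bar M\big)\le\varepsilon+\frac1L\sum_b\pi_b\log\frac1{\pi_b}\,\operatorname{tr}_w\Gamma_b .$$

Condition (d) describes pooling benchmarks on which each model has the same mean score.

**Theorem 9 (Uniqueness).** *The measure $M^\circ$ satisfies (a)–(d) with $\varepsilon=1/L$. Conversely, any pairwise measure satisfying (a)–(d) obeys, for every $(\Gamma,w)$,*
$$d_w(M,M^\circ)\le5\varepsilon+\frac{5+\log(L+2)}L .$$
*When $K$ divides $F$, conditions (a) and (b) prevent the coefficient $1/L$ in either (c) or (d) from being lowered below $(1-3\varepsilon)/L$.*

For $m$ equally weighted models, the choice $K=1$, $F=m$ leaves no parameters. Then $M^\circ$ is within $2/\log m$ of
$$-\,\frac{\Gamma\log(\Gamma/m)}{\log m}.$$
The weighted trace of this matrix is $-\operatorname{tr}(\rho\log\rho)/\log m$. For unit-variance scores, the numerator is the von Neumann entropy whose exponential is the Vendi score [7].

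## 6 What Can an Evaluator Report?

> **Guidelines**
>
> 1. **State $K$ and $F$.** They replace the choice of link and fitting method. Changing each by a factor of at most $\kappa$ moves $M^\star$ or $M^\circ$ by at most $(2\log\kappa/L)\Gamma$ in either direction, because the averaging distribution moves by at most $2\log\kappa/L$ in total variation.
> 2. **Average residuals over complexity on a logarithmic scale.** For scalar outputs and small $K$, use (1).
> 3. **Report the stability bound with the estimate.** Theorem 4 holds exactly for the observed answer matrix and covers every enlargement of it.

### 6.1 Conclusion

Under the two requirements of Definition 2, dependence on the population can be made to vanish, but only logarithmically in $F/K$. Averaging a null ladder on a logarithmic scale achieves the best possible rate and constant.

**Limitations and future work.** The law is slow. With $K=1$ and $F=72$, the number of HELM models in [4], the bound for doubling the population is about $16\%$ of the full range. Our accuracy constants are uninformative at that size. Our results concern covariances, and they transfer to correlations only where the reported variances stay away from zero.

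Soundness treats a low-dimensional error shared by all models as a feature of the question. Identifying such an error as monoculture needs outside information. Finally, we give an efficient estimator only for $M^\circ$. Whether the logarithmic law can be attained efficiently for arbitrary links when $K$ exceeds $\log F$ remains open.

## Appendix A. Further Related Work

**Measures of agreement.** The statistics of [1, 2] use one pair of models at a time. They do not depend on the other models, but they do not discount question difficulty. Yue and Vance [8] give further evidence of population dependence: difficulty inferred from older models explains little of the correlation among frontier models, while difficulty inferred from other frontier models explains most of it.

**Pervasive and local dependence.** The distinction in Definition 2 comes from approximate factor models [9] and essential independence in IRT [10]. Factors of intermediate strength are studied in [11]. Those theories analyze identification or estimation under structural assumptions. We ask for the least sensitivity over all data, including data with no separation between pervasive and local factors.

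**Techniques.** Reducing covariance by conditioning on a weak observation originates in the pinning lemma [12, 13] and stochastic localization [5, 6]. Lemma 11 uses standard arguments from that literature. Logarithmic averaging and hybrid arguments are also standard devices. The proof of Theorem 9 is in the spirit of axiomatic characterizations of von Neumann entropy [14], although it determines a matrix from approximate conditions. To our knowledge, the minimax problem, its solution, and the protection against arbitrary added models in Theorem 4(ii) are new.

## Appendix B. Auxiliary Results and Proofs

### B.1 Auxiliary results

Write $\operatorname{avg}A(t)=L^{-1}\int_K^FA(t)\,dt/t$. If $0\preceq A(t)\preceq B$ for all $t>0$, then for $\kappa\ge1$,
$$\operatorname{avg}A(t/\kappa)-\operatorname{avg}A(t)=\frac1L\Big(\int_{K/\kappa}^K-\int_{F/\kappa}^F\Big)A(t)\frac{dt}t\ \preceq\ \frac{\log\kappa}L\,B.\tag{2}$$

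Gaussian noise is always independent of all other variables. By sufficiency, views $Z^s$ and $Z^{s'}$ with independent noise are together equivalent to $Z^{s+s'}$. Hence $C(s)$ decreases in the semidefinite order as any coordinate of $s$ increases.

We use the vector I-MMSE identity [15], applied conditionally on $U$. For square-integrable $Y$ and $s\ge0$,
$$I(Y;Z^{ts}\mid U)=\frac12\int_0^t\operatorname{tr}_s\Omega(U,Z^{rs})\,dr.\tag{3}$$

**Lemma 10.** *A $K$-dimensional IRT null with nondecreasing links $\sigma_j:\mathbb R\to[0,1]$ satisfies Definition 1.*

*Proof.* Take any $K+2$ models and thresholds $r_j$. There is $x\ne0$ with $\sum_jx_j(\theta_j,1)=0$. Suppose $(a,d)$ gives $p_j>r_j$ exactly when $x_j>0$, and $(a',d')$ gives the opposite pattern. Monotonicity makes $x_j[(a-a')^\top\theta_j+d-d']$ positive whenever $x_j\ne0$. These terms sum to zero, a contradiction. So the class of functions $j\mapsto p_j$ has pseudo-dimension at most $K+1$.

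Haussler [16] proved that a $[0,1]$-valued class of pseudo-dimension $q$ has $\delta$-packing number at most $e(q+1)(2e/\delta)^q$ in $L^1$ of any probability measure. A maximal packing with $\delta=\eta^2$ is an $\eta$-cover in $\|\cdot\|_w$. Its size is at most $e(K+2)(2e/\eta^2)^{K+1}\le(4/\eta)^{4K}$. ∎

Given a null $p$ of dimension $K$, let $V_\eta$ be its nearest point in an $\eta$-cover. Then
$$\operatorname{Cov}(Y-V_\eta)\preceq(1+\eta)\operatorname{Cov}(Y-p)+(1+\eta^{-1})\operatorname{Cov}(p-V_\eta).$$
The two covariances on the right have weighted traces at most $1$ and $\eta^2$. Therefore
$$\Omega(V_\eta)\preceq\operatorname{Cov}(Y-V_\eta)\preceq_{3\eta}\operatorname{Cov}(Y-p).\tag{4}$$

**Lemma 11 (One rung).**

1. *For any $V$, we have $\int_0^\infty\operatorname{tr}_w[C(tw)-\Omega(V,Z^{tw})]\,dt\le2I(V;Y)$. Moreover $C(tw)\preceq_{2I(V;Y)/t}\Omega(V)$.*
2. *For a null $p$ of dimension $K$ and $x=t/K\ge1$, we have $C(tw)\preceq_\delta\operatorname{Cov}(Y-p)$ with $\delta=(3+8\log(4x))/x$.*
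3. *Under the lineage hypothesis of Definition 2, $\Omega(U)\preceq_{t/(16F)}C(tw)$.*

*Proof.* (1) By (3), the integral up to $T$ equals
$$2I(Y;Z^{Tw})-2I(Y;Z^{Tw}\mid V)=2I(V;Z^{Tw})\le2I(V;Y),$$
because $V$, $Y$, $Z^{Tw}$ form a Markov chain. The second claim follows from
$$C(tw)\preceq\frac1t\int_0^tC(rw)\,dr\preceq\Omega(V)+\frac1t\int_0^t\big[C(rw)-\Omega(V,Z^{rw})\big]dr,$$
where the last integrand is positive semidefinite.

(2) Take $\eta=1/x$. Then $I(V_\eta;Y)\le4K\log(4x)$. Combine part 1 with (4).

(3) Put $Z=Z^{tw}$ and $\Delta=\Omega(U)-\Omega(U,Z)\succeq0$, so that $\Omega(U)\preceq C(tw)+\Delta$. If $j$ lies in lineage $B$, conditional independence gives
$$\Delta_{jj}=\mathbb E\big\|\mathbb E[Y_j\mid U,Z_B]-\mathbb E[Y_j\mid U]\big\|^2.$$
On a set of diameter one, the distance between two means is at most the total variation distance between the laws. Pinsker's inequality and (3) now give
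$$\Delta_{jj}\le\tfrac12I(Y_B;Z_B\mid U)\le\frac t{16}\sum_{\ell\in B}w_\ell\le\frac t{16F}.\qquad∎$$

Added models can change a single rung substantially. The next lemma shows that their total effect over all logarithmic scales is bounded.

**Lemma 12 (Added models).** *For square-integrable $Y$ and any nonnegative vectors $w,u$,*
$$\int_0^\infty\operatorname{tr}_w\big[C(tw)-C(tw+tu)\big]\frac{dt}t\ \le\ \operatorname{tr}_u\Gamma.$$

*Proof.* Let $g(t)=\operatorname{tr}_w[C(tw)-C(tw+tu)]\ge0$, and put
$$\Phi(t)=2I(Y;Z^{tw+tu})-2I(Y;Z^{tw}).$$
The chain rule and (3), conditioned on $Z^{tw}$, give $\Phi(t)=\int_0^t\operatorname{tr}_uC(tw+ru)\,dr$. By monotonicity,
$$\operatorname{tr}_uC(tw+tu)\le\Phi(t)/t\le\operatorname{tr}_u\Gamma.\tag{5}$$
Applying (3) instead to each term of $\Phi$ shows that $\Phi$ is absolutely continuous. For almost every $t$,
$$\Phi'(t)=\operatorname{tr}_{w+u}C(tw+tu)-\operatorname{tr}_wC(tw)=\operatorname{tr}_uC(tw+tu)-g(t).$$
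By (5), $\Phi'(t)\le\Phi(t)/t-g(t)$. Equivalently, $g(t)/t\le-(\Phi(t)/t)'$. Integrate over a compact subinterval of $(0,\infty)$, use $0\le\Phi(t)/t\le\operatorname{tr}_u\Gamma$, and let the interval grow. ∎

### B.2 Proofs

**Proof of Proposition 1.** Take equally weighted lineages of identical models, with independent fair bits $B_1,B_2,\dots$ as outputs.

With $K$ lineages, give lineage $k$ the ability vector $e_k$, and set $a_k=h(2B_k-1)$ and $d=0$. As $h\to\infty$, the probit predictions converge to $Y$. So the report has weighted trace at most $\varepsilon$.

With $\kappa K$ lineages, apply parts 2 and 3 of Lemma 11 with constant $U$, $F=\kappa K$ and $t=K\sqrt\kappa$. Every null of dimension $K$ has residual weighted trace at least $1/4-(15+4\log\kappa)/\sqrt\kappa$. Split the lineages into $\kappa$ groups of $K$. The same lower bound holds for the restriction to some group, with its weights normalized. The full population is a $\kappa$-fold enlargement of that group. Finally, $|\operatorname{tr}_w(A-B)|\le d_w(A,B)$. ∎

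**Proof of Theorem 2.** Average parts 2 and 3 of Lemma 11. The soundness error is at most
$$\frac1L\int_1^\infty\frac{3+8\log(4x)}{x^2}\,dx=\frac{11+8\log4}{L}<\frac{23}L.$$
The completeness error is at most $1/(16L)$. ∎

**Proof of Proposition 3.** Let $\widetilde M=\operatorname{avg}\Omega(V_t)$. Lemma 11 gives $C(Ltw)\preceq_{2/L}\Omega(V_t)$. By (2),
$$M^\star\preceq\operatorname{avg}C(Ltw)+\frac{\log L}{L}\Gamma.$$
Hence $M^\star\preceq_\delta\widetilde M$ with $\delta=(2+\log L)/L$.

Also $I(Y;Z^{tw})\le t/8$, so $Z^{tw}$ is a competitor to $V_t$. Thus $\operatorname{tr}_w(\widetilde M-M^\star)\le1/L$. The positive part of a symmetric matrix has trace equal to the trace of the matrix plus that of its negative part. Therefore $\widetilde M\preceq_{\delta+1/L}M^\star$. ∎

**Proof of Theorem 4.** Extend $w$ by zero to $J'$. Write $w'=w/\kappa+u$, where $u\ge0$ has total mass $1-1/\kappa$. Compute all matrices $C(\cdot)$ on $J'$ and then restrict to $J$. Coordinates of weight zero reveal nothing, so $C(tw)$ is the same as in the original population.

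Since $w'\ge w/\kappa$, we have $M'\preceq\operatorname{avg}C(tw/\kappa)$. Then (2) gives (i).

Since $w'\le w+u$, we have
$$M\preceq M'+\operatorname{avg}\big[C(tw)-C(tw+tu)\big].$$
The last term is positive semidefinite. By Lemma 12, its weighted trace is at most $(1-1/\kappa)/(4L)$. This gives (ii). The bound on $S_{M^\star}$ follows from $\operatorname{tr}_w\Gamma\le1/4$ and $1-1/\kappa\le\log\kappa$. ∎

**Proof of Theorem 5 and Corollary 6.** For a matrix $A$ indexed by $P_N$, let $\tau(A)$ be the mean of its off-diagonal entries within lineages. If $\Delta\succeq0$, then
$$-\frac{\operatorname{tr}_w\Delta}{s-1}\le\tau(\Delta)\le\operatorname{tr}_w\Delta.$$
Hence $|\tau(A)-\tau(B)|\le\gamma\,d_w(A,B)$, where $\gamma=s/(s-1)$. By symmetry, all these entries of $M(P_N)$ have a common value $\tau_N$. We record three facts.

- On $P_K$, the probit nulls from the proof of Proposition 1 give $M\preceq_\varepsilon0$ in the limit. Completeness, with $U=Y$ and singleton lineages, gives $0\preceq_\varepsilon M$. So $|\tau_K|\le\gamma\varepsilon$.
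- On $P_N$ with $N\ge F$, soundness for a constant null and completeness for constant $U$ give $d_w(M,\Gamma)\le\varepsilon$. So $|\tau_N-1/4|\le\gamma\varepsilon$.
- $P_{\kappa N}$ is a $\kappa$-fold enlargement of $P_N$. So $|\tau_{\kappa N}-\tau_N|\le\gamma S_M(\kappa)$.

Let $R=\lceil L/\log\kappa\rceil$, so that $K\kappa^R\ge F$. Chaining these facts gives $1/4\le\gamma(2\varepsilon+RS_M(\kappa))$. Let $s\to\infty$ to obtain the first claim. With Theorems 2 and 4, it proves Corollary 6.

For the second claim, compare $P_N$ with $P_K$ and with $P_{N\lceil F/N\rceil}$. This gives
$$\frac14-\gamma\Big(\varepsilon+\frac{\log(2F/N)}{4L}\Big)\le\tau_N\le\gamma\Big(\varepsilon+\frac{\log(N/K)}{4L}\Big).$$
Now use $\gamma=1+O(1/F)$ and $\log(F/N)+\log(N/K)=L$. ∎

**Proof of Proposition 7.** Let $B$ record which benchmark the question came from. Then $\bar M=\operatorname{avg}\Omega(B,Z^{tw})\preceq M$. The function $\operatorname{tr}_w[C(tw)-\Omega(B,Z^{tw})]$ lies in $[0,1/4]$. By Lemma 11, its integral is at most $2\log\kappa$. Splitting the average at $T=K+8\log\kappa$ gives
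$$L\operatorname{tr}_w(M-\bar M)\le\frac14\log\frac TK+\frac{2\log\kappa}T\le\frac14\Big(\log\frac TK+1\Big).$$

For the lower bound, $P_N$ is a pool of $2^N$ benchmarks with constant outputs. An accurate measure is within $\varepsilon$ of zero on each. By Theorem 5, the distance between the pooled and averaged reports is at least $\log(N/K)/(4L)-O(\varepsilon+1/L)$. At $\kappa=2^N$, the upper bound is $\log(N/K)/(4L)+O(1/L)$. ∎

**Proof of Theorem 8.** For a Gaussian vector with covariance $\Gamma$, the residual matrix $C^\circ(tw)$ satisfies
$$W^{1/2}C^\circ(tw)W^{1/2}=h_t(\rho):=\rho(I+t\rho)^{-1}=t^{-1}\big(I-(I+t\rho)^{-1}\big).$$
Since $\operatorname{avg}(1+t\lambda)^{-1}=\psi(\lambda)$, averaging gives (1). The proof of Theorem 4 uses boundedness only through the variance bound $1/4$. It therefore applies to these Gaussian vectors.

*Completeness.* The map $h_t$ is operator monotone. If $0\preceq\omega\preceq\rho$ and $\|\omega\|_{\rm op}\le1/F$, then
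$$h_t(\rho)\succeq h_t(\omega)\succeq(1-t/F)\,\omega.\tag{6}$$
Under the lineage hypothesis, $\omega=W^{1/2}\Omega(U)W^{1/2}$ is block diagonal, and each block has trace at most $1/(4F)$. Averaging (6) gives error at most $1/L$.

*Soundness.* The matrix $C^\circ(tw)$ is also the error covariance of the best affine predictor of the actual $Y$ from $Z^{tw}$. Add the coordinates of $V_\eta$ as regressors. They span a space of dimension at most $N=(4/\eta)^{4K}$. The error covariance therefore falls by a positive semidefinite matrix of rank at most $N$. That matrix is dominated by $C^\circ(tw)$, and $h_t(\rho)\preceq I/t$, so its weighted trace is at most $N/t$. The new error covariance is at most $\operatorname{Cov}(Y-V_\eta)$. By (4),
$$C^\circ(tw)\preceq_{N/t+3\eta}\operatorname{Cov}(Y-p).$$
This relation also always holds with error $1/4$. Take $\eta=t^{-1/(8K)}$ and average. The error is at most
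$$\frac1L\int_1^\infty\Big(\min\{\tfrac14,\,4^{4K}t^{-1/2}\}+3t^{-1/(8K)}\Big)\frac{dt}t\le\frac{2K\log4+2+24K}{L}\le\frac{29K}L.$$

*Sampling.* We have
$$h_t(\widehat\rho)-h_t(\rho)=(I+t\widehat\rho)^{-1}(\widehat\rho-\rho)(I+t\rho)^{-1}.$$
So the distance between the reports is at most the trace norm of $\widehat\rho-\rho$. The vector $x=W^{1/2}(Y-\mathbb EY)$ satisfies $\mathbb E\|x\|^4\le\mathbb E\|x\|^2\le1/4$. The sample average of $xx^\top$ thus has expected Frobenius error at most $1/(2\sqrt n)$, and expected trace-norm error at most $\frac12\sqrt{m/n}$. Centering at the sample mean adds at most $1/(4n)$. ∎

**Proof of Theorem 9.** Conjugate all matrices by $W^{1/2}$. Then $\Gamma$ becomes $\rho$, and $\operatorname{tr}_w$ becomes the ordinary trace.

*The closed form satisfies (a)–(d).* For (a), write $\omega$ for the conjugated $\Omega$. The matrix $h_t(\rho)-h_t(\omega)$ lies between $0$ and $I/t$. By the resolvent identity, its rank is at most $K$. Also $h_t(\omega)\preceq\omega$, so the error is at most $\operatorname{avg}(K/t)\le1/L$. Condition (b) follows from (6), and (c) from the proof of Theorem 4(i).

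The first half of (d) is operator concavity of $h_t$. For the second, $\rho\succeq\pi_b\rho_b$ and (2) give
$$\psi(\rho)\preceq\psi(\pi_b\rho_b)\preceq\psi(\rho_b)+L^{-1}\log(1/\pi_b)\,I.$$
Take the trace against $\pi_b\rho_b$ and sum over $b$.

For the converse, let $M$ satisfy (a)–(d). Let $c(\lambda)$ be $L^{-1}\log(1/(K\lambda))$ clipped to $[0,1]$, with $c(0)=1$. Since
$$Lc(\lambda)=\log\max\{\lambda,1/K\}-\log\max\{\lambda,1/F\},$$
we have $|\psi-c|\le(\log2)/L$. It suffices to compare $M$ with $\rho\,c(\rho)$.

*Step 1: Dilute the population.* We claim that every $\rho$, with $\lambda=\|\rho\|_{\rm op}$, satisfies
$$c(\lambda)\rho\preceq_{2\varepsilon+1/L}M(\rho).\tag{7}$$
If $\rho=0$ or $\lambda\ge1/K$, use (b) with $\Omega=0$.

Otherwise, form a population from $\kappa=\lceil F\lambda\rceil$ uncorrelated copies, each with weights $w/\kappa$. Its weighted covariance has norm at most $1/F$. By (b), its report dominates its covariance up to error $\varepsilon$. The weighted trace of the error matrix is the average of the normalized weighted traces of its diagonal blocks. So some copy has error at most $\varepsilon$. Applying (c) to that copy gives
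$$\Big(1-\frac{\log\kappa}{L}\Big)\rho\preceq_{2\varepsilon}M(\rho).$$
Since $\kappa\le2\max\{1,F\lambda\}$, this proves (7).

*Step 2: Bound the matrix from below.* Group the positive eigenvalues of $\rho$ by the value of $\lfloor Lc(\lambda)\rfloor$. This writes $\rho=\sum_r\rho_r$ with at most $L+1$ spectral pieces. Put $\pi_r=\operatorname{tr}\rho_r$. Then $\rho$ is a convex combination of the matrices $\rho_r/\pi_r$ and the zero matrix. For every eigenvalue $\lambda$ in piece $r$,
$$c\big(\|\rho_r\|_{\rm op}/\pi_r\big)\ge c(\lambda)-\frac{1+\log(1/\pi_r)}L.$$
Apply (7) to each component and then the first half of (d). Since $\sum_r\pi_r\log(1/\pi_r)\le\log(L+2)$, we obtain
$$\rho\,c(\rho)\preceq_\delta M(\rho),\qquad\delta=3\varepsilon+\frac{2+\log(L+2)}L.\tag{8}$$

*Step 3: Bound the trace from above.* Now use a different decomposition. List the eigenvalues above $1/F$ in decreasing order and cut them into consecutive groups of $K$; the last may be smaller. Let the groups have sums $\pi_1\ge\pi_2\ge\cdots$. Put the remaining eigenvalues in one group with sum $\pi_0$. Omit groups of sum zero, normalize each piece to trace one, and give the leftover weight to the zero matrix.

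By (a), the report has trace at most $1+\varepsilon$ on piece $0$, and at most $\varepsilon$ on every other component. By (d),
$$\operatorname{tr}M(\rho)\le\pi_0+2\varepsilon+\frac1L\sum_{b\ge0}\pi_b\log\frac1{\pi_b}.$$
The terms $b=0,1$ sum to less than one. For $b\ge2$,
$$\pi_b\log\frac1{\pi_b}\le\pi_b\log\frac1{\pi_{b-1}}+\pi_{b-1}-\pi_b,$$
and the differences telescope to at most one. Each eigenvalue $\lambda$ in group $b\ge2$ satisfies $K\lambda\le\pi_{b-1}\le1$, so $\log(1/\pi_{b-1})\le Lc(\lambda)$. Also $c=1$ on group $0$. Hence
$$\operatorname{tr}M(\rho)\le\operatorname{tr}\rho\,c(\rho)+2\varepsilon+2/L.\tag{9}$$

*Step 4: Conclude.* By (8), the negative part of $M-\rho\,c(\rho)$ has trace at most $\delta$. By (9), its positive part has trace at most $\delta+2\varepsilon+2/L$. Replacing $c$ by $\psi$ costs less than $1/L$, which gives the stated bound.

*The coefficients are optimal.* Suppose $K$ divides $F$. Take $\rho=I_F/F$ on $F$ equally weighted models. By (b), its report has trace at least $1-\varepsilon$. This population is an $(F/K)$-fold enlargement of each of its blocks of $K$ models. It is also an equal mixture of $F/K$ matrices of rank $K$ and trace one. By (a), each block and each mixture component has a report of trace at most $\varepsilon$. If (c) or (d) held with coefficient $\beta$ in place of $1/L$, taking traces and averaging would give $1-\varepsilon\le2\varepsilon+\beta L$. Thus $\beta\ge(1-3\varepsilon)/L$. ∎

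The entropy formula after Theorem 9 follows from $|\psi-c|\le(\log2)/L$ and $\sum_{\lambda<1/m}\lambda\log(1/(m\lambda))\le1/e$, where the sum runs over the eigenvalues of $\rho$.
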